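# A short convergence proof for the secant method in nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagirov and Ganjehlou proved that all accumulation points of their secant method are Clarke stationary, provided that the objective is locally Lipschitz, has bounded level sets, and has secants which approximate subgradients locally uniformly. A short self-contained proof of this theorem is given, including the termination of both inner loops. The contraction estimate at the centre of the original proof is replaced by a classical separation argument: the secants collected at one point stay a fixed distance apart, so there are finitely many of them. Separately from this proof, we bound the number of these secants and show that the approximation assumption cannot be omitted.

**Keywords:** nonsmooth optimization, secant method, Clarke subdifferential, finite termination.

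**Mathematics Subject Classification:** 65K05, 90C26, 49J52.

## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)\quad\text{over}\quad x\in\mathbb R^n, \tag{1}$$

in which $f$ is locally Lipschitz and may be neither smooth nor convex. The secant method of Bagirov and Ganjehlou [1] for Problem (1) has three nested loops. The first collects approximate subgradients, called secants, until their convex hull yields a descent direction or contains a short vector. The second takes descent steps, and the third drives the tolerances to zero. The main result of [1], Theorem 2 there, states that all accumulation points are Clarke stationary if the level sets are bounded and Assumption 1 below holds.

A variant based on quasisecants was developed in [2]. Kiwiel [6] analysed an approximate bundle method which includes the secant method, and removed the need for bounded level sets.

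Most of the work in the original proof goes into the termination of the first loop [1, Proposition 12]. There one expands the squared norm along the segment from the current shortest vector to the new secant, chooses a suitable point of this segment, derives a contraction factor and iterates it. The same segment estimate underlies more recent analyses of related methods, such as those of Kong and Lewis [7, Section 4] and Maleknia and Soleimani-damaneh [9, Theorem 4.2].

The proof given here does not need this calculation, or any estimate of how the shortest vector decreases. Subtracting two inequalities shows that each new secant lies at least a fixed distance from all earlier ones, and a bounded set contains no infinite sequence of this kind.

The separation idea is not ours. It belongs to the classical theory of bundling for convex functions; see Hiriart-Urruty and Lemaréchal [4, Chapter IX]. Our contribution is to use it in place of the quantitative part of the proof in [1]. The arguments for the two outer loops are those of [1], in shortened form. Our comparison is with the proofs in [1, 7, 9], since the text of [6] was not available to us. No result of these papers is used in our proofs.

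Section 2 lists the standard facts we need, and Section 3 recalls secants. Section 4 treats the first loop, and Section 5 completes the proof. Section 6 contains complements which the proof does not use. Conclusions are drawn in Section 7.

## 2 Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and hence Lipschitz on bounded sets. We write $S_1$ for the Euclidean unit sphere, $e^i$ for the coordinate vectors, and co for the convex hull. The open ball with centre $x$ and radius $\varepsilon$ is $B_\varepsilon(x)$, and $B_\varepsilon=B_\varepsilon(0)$.

The Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients of $f$ at points tending to $x$. A point $x$ is *stationary* if $0\in\partial f(x)$. We use two basic properties [3, Propositions 2.1.2 and 2.1.5].

- **(a)** The set $\partial f(x)$ is nonempty, convex and compact. If $f$ is $L$-Lipschitz near $x$, its elements have norm at most $L$.
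- **(b)** If $z^k\to x$, $v^k\to v$ and $v^k\in\partial f(z^k)$, then $v\in\partial f(x)$.

We also use the first-order optimality condition for the shortest vector $w$ of a compact convex set $W$:

$$\langle s,w\rangle\ge\|w\|^2\quad\text{for all } s\in W. \tag{2}$$

## 3 Secants

The following is [1, Definition 1] in vector form.

**Definition 1** *Let $r>0$, $g\in S_1$ and $v\in\partial f(x+rg)$, and let $i$ be an index maximizing $|g_i|$. The vector*

$$s=v+\frac{q-\langle v,g\rangle}{g_i}\,e^i,\qquad\text{where}\quad q=\frac{f(x+rg)-f(x)}{r},$$

*is an $r$-secant of $f$ at $x$ in the direction $g$.*

Taking the inner product with $g$ gives

$$f(x+rg)-f(x)=r\langle s,g\rangle. \tag{3}$$

If $f$ is $L$-Lipschitz on $B_{2r}(x)$, then $|q|\le L$ and $\|v\|\le L$. Since $|g_i|\ge n^{-1/2}$, every $r$-secant at $x$ satisfies

$$\|s\|\le(1+2\sqrt n)L. \tag{4}$$

Let $S^c_rf(x)$ be the convex hull of all $r$-secants at $x$. As in [1], the point $x$ is *$(r,\delta)$-stationary* if $S^c_rf(x)$ contains a vector of norm less than $\delta$.

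## 4 The search for a descent direction

Fix $x\in\mathbb R^n$, $r>0$, $\delta>0$ and $c\in(0,1)$. The algorithms in this section and the next are those of [1], with the same numbering.

**Algorithm 1** Direction search.

*Step 1.* Let $s^1$ be an $r$-secant at $x$ in an arbitrary direction $g^1\in S_1$, and put $k=1$.

*Step 2.* Find the shortest vector $w^k$ of $W_k=\operatorname{co}\{s^1,\dots,s^k\}$. Stop if $\|w^k\|<\delta$.

*Step 3.* Put $g^{k+1}=-w^k/\|w^k\|$. Stop if $f(x+rg^{k+1})-f(x)\le-cr\|w^k\|$.

*Step 4.* Let $s^{k+1}$ be an $r$-secant at $x$ in the direction $g^{k+1}$. Increase $k$ by one and return to Step 2.

**Proposition 1** *Algorithm 1 stops after finitely many steps.*

**Proof:** Suppose that iteration $k$ reaches Step 4. The failed test in Step 3 and (3) give the first inequality below, and (2) gives the second:

$$\langle s^{k+1},g^{k+1}\rangle>-c\|w^k\|,\qquad \langle s^j,g^{k+1}\rangle\le-\|w^k\|\quad(j\le k). \tag{5}$$

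Subtracting, we obtain

$$\|s^{k+1}-s^j\|\ge\langle s^{k+1}-s^j,g^{k+1}\rangle>(1-c)\|w^k\|\ge(1-c)\delta\qquad(j\le k).$$

An infinite run would therefore produce a sequence $\{s^k\}$ with no convergent subsequence. This is impossible, because the sequence is bounded by (4). □

## 5 The secant method and its convergence

Fix $0<c_2\le c_1<1$, and let $r,\delta>0$.

**Algorithm 2** Descent with fixed $r$ and $\delta$, from a given point $x$.

*Step 1.* Run Algorithm 1 at $x$ with $c=c_1$, and let $w$ be its last vector $w^k$. If $\|w\|<\delta$, stop and return $x$.

*Step 2.* Put $g=-w/\|w\|$ and find the largest $\alpha\ge0$ such that

$$f(x+\alpha g)-f(x)\le-c_2\alpha\|w\|. \tag{6}$$

Replace $x$ by $x+\alpha g$ and return to Step 1.

**Theorem 1** *Let $f$ be locally Lipschitz with $f_*=\inf f>-\infty$. Started at $x^0$, Algorithm 2 returns an $(r,\delta)$-stationary point $x$ with $f(x)\le f(x^0)$, after at most $1+(f(x^0)-f_*)/(c_2r\delta)$ calls of Algorithm 1.*

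**Proof:** Each call is finite by Proposition 1. In Step 2, the set of $\alpha\ge0$ satisfying (6) is closed, and it is bounded because $f_*>-\infty$. It contains $r$, because Algorithm 1 stopped in its Step 3 and $c_2\le c_1$. Hence the step length exists and is at least $r$, and the step lowers $f$ by at least $c_2r\delta$. This can happen at most $(f(x^0)-f_*)/(c_2r\delta)$ times. At termination, $w\in S^c_rf(x)$ and $\|w\|<\delta$. □

Now let $\{r_k\}$ and $\{\delta_k\}$ be positive sequences tending to zero.

**Algorithm 3** The secant method.

Choose $x^0\in\mathbb R^n$. For $k=1,2,\dots$, let $x^k$ be the point returned by Algorithm 2 when it is started at $x^{k-1}$ with $r=r_k$ and $\delta=\delta_k$.

The convergence theorem uses the following condition at a point $x$.

**Assumption 1** *For each $\varepsilon>0$ there are $\eta>0$ and $\bar r>0$ such that*

$$S^c_rf(y)\subset\bigcup_{z\in B_\varepsilon(x)}\partial f(z)+B_\varepsilon\qquad\text{whenever } y\in B_\eta(x),\ 0<r<\bar r. \tag{7}$$

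**Remark 1** Formula (19) of [1] has $S^c_rf(x)$ on the left, although it is quantified over $y$. This is a misprint: the proof in [1] invokes the assumption in the form (7), as formula (22). Example 1 below shows that the theorem would be false with the misprinted form.

Put $\mathcal L(x^0)=\{x: f(x)\le f(x^0)\}$.

**Theorem 2** *Let $f$ be locally Lipschitz and bounded below. Then Algorithm 3 generates an infinite sequence $\{x^k\}\subset\mathcal L(x^0)$, and each accumulation point at which Assumption 1 holds is stationary.*

*In particular, if $f$ is locally Lipschitz, $\mathcal L(x^0)$ is bounded and Assumption 1 holds everywhere, then $\{x^k\}$ has accumulation points and all of them are stationary.*

**Proof:** By Theorem 1, each $x^k$ is defined, lies in $\mathcal L(x^0)$ and is $(r_k,\delta_k)$-stationary. Let $x^*$ be an accumulation point at which Assumption 1 holds. Given $\varepsilon>0$, take $\eta$ and $\bar r$ from that assumption, and choose $k$ with $x^k\in B_\eta(x^*)$, $r_k<\bar r$ and $\delta_k<\varepsilon$. The set $S^c_{r_k}f(x^k)$ contains a vector of norm less than $\varepsilon$. By (7), there are

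$$z\in B_\varepsilon(x^*)\quad\text{and}\quad v\in\partial f(z)\quad\text{with}\quad\|v\|<2\varepsilon.$$

Letting $\varepsilon\to0$ and using (b), we get $0\in\partial f(x^*)$.

If $\mathcal L(x^0)$ is bounded, it is compact. Then $f$ is bounded below and accumulation points exist, which gives the second statement. □

The second statement contains Theorem 2 of [1], whose proof is now complete.

**Remark 2** Any step length $\alpha\ge r$ satisfying (6) may be used, so the practical rule in [1, Remark 10] is covered as well. Moreover, Definition 1 entered only through the boundedness of the $r$-secants at a point and the inequality "$\le$" in (3). The proof therefore applies to any other family of vectors with these two properties, under the corresponding form of Assumption 1.

## 6 Complements

### 6.1 The number of secants

The original proof also bounds the length of Algorithm 1. Theorem 2 does not need such a bound, but it too can be obtained without the segment estimate. We adapt the maximum-margin argument of Li and Long [8]. A bound of the same order for a related method appears in [7, Section 4].

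**Proposition 2** *Suppose that all $r$-secants at $x$ have norm at most $M$, and let $0<\delta<M$. Then the number $m$ of secants computed by Algorithm 1 satisfies*

$$m\le2+\frac{M^2/\delta^2-1}{(1-c)^2}.$$

**Proof:** We may assume $m\ge2$. For $k\le m-1$ we have $\|w^k\|\ge\delta$, and we put $u^k=w^k/\|w^k\|^2$. Let $k\le m-2$. By (2), $\langle s,u^{k+1}\rangle\ge1$ for all $s\in W_{k+1}$, in particular for $s=w^k$ and $s=s^{k+1}$. On the other hand, $\langle w^k,u^k\rangle=1$, and $\langle s^{k+1},u^k\rangle<c$ by (5). Hence

$$\langle u^k,u^{k+1}-u^k\rangle\ge0,\qquad\|u^{k+1}-u^k\|\ge(1-c)/M,$$

so $\|u^{k+1}\|^2\ge\|u^k\|^2+(1-c)^2/M^2$. Sum over $k$, and use $\|u^1\|\ge1/M$ and $\|u^{m-1}\|\le1/\delta$. □

**Remark 3** Put $t=\delta^2/M^2$ and $a=(1-c)^2t/4$. Our bound is $2+(1-t)/(4a)$, while that of [1, Proposition 12], with the same $M$, is $2+\ln t/\ln(1-a)$. Since $-\ln t\ge1-t$ and $-\ln(1-a)\le4a$, the former implies the latter.

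### 6.2 The role of Assumption 1

The next example shows that Assumption 1 can be neither omitted nor restricted to $y=x$. It uses the freedom that the method leaves in choosing initial directions and subgradients.

**Example 1** Let $f(x)=\max\{|x_1|,|x_2|\}$ on $\mathbb R^2$, a maximum of four linear functions. For fixed $x$, small $r$ and all $g\in S_1$, each of these functions which is active at $x+rg$ is active at $x$. Thus each $v\in\partial f(x+rg)$ lies in $\partial f(x)$ and satisfies $\langle v,g\rangle=q$, so $s=v$ in Definition 1. Hence (7) holds for $y=x$.

Take $c_1=c_2=2/3$, $r_k=\delta_k=2^{-k}$ and $x^0=(3,2)$. Write $r=r_k$, and suppose that $x^{k-1}=(1+4r,1+2r)$, as is the case for $k=1$. The initial direction $e^1$ gives the secant $e^1$, and the direction $-e^1$ passes the descent test. Along this direction $f$ falls by at most $2r$, and the largest solution of (6) is $\alpha=3r$.

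At the new point $(1+r,1+2r)$, choose again the initial direction $e^1$, with $v=e^1\in\partial f(1+2r,1+2r)$. Now $q=0$ and the secant is $0$. So Algorithm 2 returns

$$x^k=(1+r,\,1+2r)=(1+2r_{k+1},\,1+4r_{k+1}).$$

The construction repeats with the coordinates exchanged. Therefore $x^k\to(1,1)$, although $0\notin\partial f(1,1)=\operatorname{co}\{e^1,e^2\}$.

For the secants of Definition 1, the assumption is also very restrictive.

**Proposition 3** *If $n\ge3$ and Assumption 1 holds at $x$, then $\partial f(x)$ is a singleton.*

**Proof:** Fix $g\in S_1$ and an index $i$ maximizing $|g_i|$. Choose $t_l\downarrow0$ such that the bounded quotients $(f(x)-f(x-t_lg))/t_l$ converge, say to $q$. For each $v\in\partial f(x)$, the $t_l$-secants at $x-t_lg$ in the direction $g$, formed from $v$ and $i$, converge to

$$v+g_i^{-1}(q-\langle v,g\rangle)e^i.$$

By (7) and (b), this limit lies in $\partial f(x)$. Since $q$ does not depend on $v$, the compact set $D=\partial f(x)-\partial f(x)$ is mapped into itself by $d\mapsto d-g_i^{-1}\langle d,g\rangle e^i$.

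Choose $d\in D$ and an index $j$ for which $|d_j|$ is as large as possible. After relabelling, $j=1$. The map with $g=(e^2-e^1)/\sqrt2$ and $i=2$ replaces the second coordinate by $d_1$. The map with $g=(e^3-e^1-e^2)/\sqrt3$ and $i=3$ then replaces the third coordinate by $2d_1$. Maximality forces $d_1=0$, so $D=\{0\}$. □

**Remark 4** A locally Lipschitz function whose subdifferential is everywhere a singleton is continuously differentiable [3, Proposition 2.2.4 and its corollary]. So for $n\ge3$, only such functions can satisfy Assumption 1 everywhere. A similar assumption is used for discrete gradients, for example in [5]; Proposition 3 concerns only the secants of Definition 1.

## 7 Conclusions

The convergence theorem of [1] follows from one elementary fact for each loop. A bounded set contains no infinite uniformly separated sequence. A function that is bounded below cannot decrease by a fixed amount infinitely often. The Clarke subdifferential has a closed graph. Assumption 1 is needed only in the last step, where it cannot be omitted.
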